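# A Short Proof of the Stationarity Bound for Trust-Region On-Policy Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

SCOUT prunes a language model by alternating gradient steps, mask updates inside a KL trust region, and refreshes of its own rollouts. Kim et al. (2026) prove that an idealized form of this procedure is approximately stationary. The main work in their proof is to bound the loss incurred by a mask update. In this work, we show that this bound takes one line if the loss is linearized at the model *after* the update. The slope there is the density ratio that the theorem assumes to be bounded, so mask updates and rollout refreshes obey the same elementary inequality. The resulting proof is self-contained and gives the full theorem, with the trust-region cost $R(\delta+\sqrt{\delta/2})$ reduced to $R\sqrt{\delta/2}$. A separate short argument avoids Pinsker's inequality altogether and gives the cost $\delta+\sqrt{2(R-1)\delta}$, whose leading coefficient is optimal for a single update.

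## 1 Introduction

On-policy pruning trains a sparse model to imitate a dense one on prefixes that the sparse model generates. Gradient steps lower the imitation loss, while a change of mask or of prefixes can raise it. The main theorem of Kim et al. (2026), stated as their Theorem 4.1 and formally as Theorem F.11, balances these effects. It bounds the average squared gradient on the active weights in terms of a trust radius $\delta$, a bound $R$ on the dense-to-sparse probability ratio, and the staleness of the rollouts.

The difficulty lies in the mask update. The trust region controls the divergence between two sparse models, whereas the loss is a divergence from the dense model, and KL divergence has no triangle inequality. The original proof transfers the loss increment to the model before the update. This requires truncating a log-likelihood ratio and then estimating the effect of the truncation.

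We instead apply the ratio bound to the model after the update, which the hypothesis of the theorem also covers. No truncation of the log-ratio is then needed, and the term $R\delta$ disappears. Section 4 states the result and compares the two proofs. Appendix A contains the complete proof. Appendix B gives the alternative without Pinsker's inequality and is not needed for the theorem.

## 2 Related Work

**Trust-region pruning.** The algorithm, the theorem, and the only earlier proof that we know are due to Kim et al. (2026). Their method draws on the KL trust region of Schulman et al. (2015), and their stationarity measure on Beck & Eldar (2013). We retain their division of a step into three updates and their standard treatment of the weight and cache updates. Our contribution is the treatment of the mask update.

**Decision-dependent optimization.** Refreshing rollouts periodically resembles lazy deployment in performative prediction (Mendler-Dünner et al., 2020). For nonconvex losses, Li & Wai (2024) telescope a time-varying objective and control its drift by total variation. Their setting has no mask updates.

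**Inequalities for relative entropy.** Continuity of relative entropy in its second argument has been studied by Gour & Tomamichel (2020) and Bluhm et al. (2022), among others. The tangent bound that we use is the usual first-order consequence of convexity, and we claim no novelty for it as an inequality. Our proof of Pinsker's inequality by an integral representation is also known; see Nishiyama & Sason (2020). Appendix B borrows the pattern of another classical proof of that inequality, namely a pointwise quadratic bound followed by Cauchy–Schwarz (Tsybakov, 2009, Lemma 2.5).

## 3 Method

We recall the idealized procedure analyzed by Kim et al. (2026).

### 3.1 Problem Formulation

Prefixes $h$, which include the prompt, range over a countable set, and tokens $y$ range over a finite vocabulary. The target is $P(y\mid h)$. The model with weights $w\in\mathbb R^d$ is $Q_w(y\mid h)$, and it is strictly positive, as in the original analysis. Step $t$ has a prefix distribution $\mu^t$ and the loss

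$$\mathcal L_t(w):=\mathbb E_{h\sim\mu^t}\,\ell(w;h),\qquad \ell(w;h):=D_{\rm KL}\big(P(\cdot\mid h)\,\|\,Q_w(\cdot\mid h)\big)\ge0 .$$

The iterate $w_t$ is supported on a mask $m_t\in\{0,1\}^d$. Progress is measured by the masked gradient $g_t:=\nabla\mathcal L_t(w_t)\odot m_t$.

### 3.2 Weight, Mask, and Cache Updates

Step $t=0,1,\dots$ has three parts.

1. **Weight update.** Set $\tilde w_{t+1}=w_t-\eta g_t$.
2. **Mask update.** If $S_{\rm proj}$ divides $t+1$, pass to a mask $m_{t+1}$ and weights $w_{t+1}$ supported on it such that
$$\mathbb E_{h\sim\mu^t}D_{\rm KL}\big(Q_{\tilde w_{t+1}}(\cdot\mid h)\,\|\,Q_{w_{t+1}}(\cdot\mid h)\big)\le\delta. \tag{1}$$
Otherwise keep the mask and set $w_{t+1}=\tilde w_{t+1}$.
3. **Cache update.** If $S_{\rm ref}$ divides $t+1$, take $\mu^{t+1}$ from rollouts of $Q_{w_{t+1}}$. Otherwise set $\mu^{t+1}=\mu^t$.

The rule that proposes masks plays no role beyond Equation (1).

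## 4 Optimization Analysis

Write the loss increments of the mask and cache updates as

$$\Delta_t:=\mathcal L_t(w_{t+1})-\mathcal L_t(\tilde w_{t+1}),\qquad \xi_t:=\mathcal L_{t+1}(w_{t+1})-\mathcal L_t(w_{t+1}).$$

**Theorem 4.1** (Stationarity, informal). *Let the losses be $L$-smooth, let $\eta\le1/L$, and let $P\le RQ_{w_t}$ at every iterate. If $\bar\xi\ge0$ bounds every $\xi_t$, then for all $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\|g_t\|^2\le\frac{2\mathcal L_0(w_0)}{\eta T}+\frac{2R\sqrt{\delta/2}}{\eta S_{\rm proj}}+\frac{2\bar\xi}{\eta S_{\rm ref}}. \tag{2}$$

*Proof Sketch.* Let $p,q,q'$ be the joint laws of prefix and next token under the target, the model before the mask update, and the model after it. Then

$$\Delta_t=\sum p\log\frac q{q'}\le\sum\frac p{q'}(q-q')\le R\,D_{\rm TV}(q,q')\le R\sqrt{\delta/2}.$$

Each gradient step gains at least $\frac\eta2\|g_t\|^2$, and the losses telescope. □

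The original theorem has the larger quantity $\psi(\delta)=R(\delta+\sqrt{\delta/2})$ in place of $R\sqrt{\delta/2}$, so Equation (2) implies it.

**Comparison with the original proof.** Lemma F.6 and Corollary F.7 of Kim et al. (2026) bound $\Delta_t$ as follows. They replace $r=\log(q/q')$ by its positive part and change measure from $p$ to $q$. They split $r_+=r+(-r)_+$, identify the first piece with a KL divergence, and bound the second by total variation. They then apply Pinsker's inequality at each prefix and Jensen's inequality across prefixes. The cache update is handled by a separate change-of-measure lemma.

In our proof the truncation of $r$, the splitting, and the extra KL term do not arise. Working with joint laws removes the Jensen step. What remains of the mask estimate is the same change of measure that bounds the cache update, applied to $p/q'$ instead of $\ell$, followed by Pinsker's inequality. No new tool replaces the removed steps.

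## 5 Discussion and Future Work

The stationarity bound follows from one descent estimate and two uses of one total variation estimate. Like the original theorem, it concerns exact gradient descent on the on-policy loss, with the trust region enforced under $\mu^t$. It does not cover Adam or the sampling error of a small screening set. Appendix B determines the leading-order worst-case cost of one mask update under the ratio and trust-region constraints. We do not know whether a pruning trajectory can incur that cost at every update.

## A Convergence Analysis

### A.1 Setup

We analyze the procedure of Section 3 under two assumptions. They follow from Assumptions F.2 and F.3 of Kim et al. (2026), respectively.

**Assumption A.1** (Smoothness). *Every $\mathcal L_t$ has an $L$-Lipschitz gradient on an open convex set containing all the points $w_s$ and $\tilde w_s$.*

**Assumption A.2** (Bounded ratio). *$P(y\mid h)\le R\,Q_{w_t}(y\mid h)$ for all $t,h,y$.*

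For distributions $a,b$ on a countable set, $D_{\rm TV}(a,b):=\frac12\sum|a-b|=\sum(a-b)_+$. Hence, term by term,

$$\sum f\,(a-b)\le M\,D_{\rm TV}(a,b)\qquad\text{whenever }0\le f\le M. \tag{3}$$

### A.2 Lemma

The original proof quotes the following classical fact. We prove it for completeness.

**Lemma A.3** (Pinsker's inequality). *Positive distributions $a,b$ on a countable set satisfy $D_{\rm KL}(a\|b)\ge2D_{\rm TV}(a,b)^2$.*

*Proof.* Taylor's formula for $x\log x$ with integral remainder gives

$$D_{\rm KL}(a\|b)=\sum\Big(a\log\frac ab-a+b\Big)=\int_0^1s\sum\frac{(a-b)^2}{(1-s)a+sb}\,ds .$$

The denominators sum to one, so by Cauchy–Schwarz the inner sum is at least $(\sum|a-b|)^2=4D_{\rm TV}(a,b)^2$. □

### A.3 Main Results

**Theorem A.4.** *Suppose Assumptions A.1 and A.2 hold and $0<\eta\le1/L$.*

*(a) If $\bar\xi\ge0$ bounds $\xi_t$ at every cache update, then Equation (2) holds for all $T\ge1$.*

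*(b) If $\ell(w_t;h)\le B$ and $D_{\rm TV}(\mu^{t+1},\mu^t)\le\bar\beta$ for all $t$ and $h$, then one may take $\bar\xi=B\bar\beta$.*

*Proof.* At a mask update, define distributions on the pairs $(h,y)$ with $\mu^t(h)>0$ by

$$p=\mu^t(h)P(y\mid h),\qquad q=\mu^t(h)Q_{\tilde w_{t+1}}(y\mid h),\qquad q'=\mu^t(h)Q_{w_{t+1}}(y\mid h).$$

The factor $\mu^t(h)$ cancels in every ratio. Thus $\mathcal L_t(\tilde w_{t+1})=D_{\rm KL}(p\|q)$ and $\mathcal L_t(w_{t+1})=D_{\rm KL}(p\|q')$, both finite by Assumption A.1. Likewise, Equation (1) reads $D_{\rm KL}(q\|q')\le\delta$, and Assumption A.2 gives $0\le p/q'\le R$. Using in turn $\log x\le x-1$, Equation (3), and Lemma A.3,

$$\Delta_t=\sum p\log\frac q{q'}\le\sum\frac p{q'}(q-q')\le R\,D_{\rm TV}(q,q')\le R\sqrt{\delta/2}. \tag{4}$$

At every step $\langle\nabla\mathcal L_t(w_t),g_t\rangle=\|g_t\|^2$, so Assumption A.1 gives

$$\mathcal L_t(w_t)-\mathcal L_t(\tilde w_{t+1})=\int_0^\eta\langle\nabla\mathcal L_t(w_t-sg_t),g_t\rangle\,ds\ge\int_0^\eta(1-Ls)\|g_t\|^2\,ds\ge\frac\eta2\|g_t\|^2 .$$

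The left side equals $\mathcal L_t(w_t)-\mathcal L_{t+1}(w_{t+1})+\Delta_t+\xi_t$. Among the steps $0\le t<T$ there are $\lfloor T/S_{\rm proj}\rfloor$ mask updates and $\lfloor T/S_{\rm ref}\rfloor$ cache updates, outside of which $\Delta_t$ and $\xi_t$ respectively vanish. Summing and using $\mathcal L_T(w_T)\ge0$ yields

$$\frac\eta2\sum_{t=0}^{T-1}\|g_t\|^2\le\mathcal L_0(w_0)+\frac T{S_{\rm proj}}R\sqrt{\delta/2}+\frac T{S_{\rm ref}}\bar\xi ,$$

which is (a). Part (b) is Equation (3) with $f=\ell(w_{t+1};\cdot)$, $a=\mu^{t+1}$, and $b=\mu^t$. □

Since $R\sqrt{\delta/2}\le\psi(\delta)$, part (a) gives Theorem 4.1 of Kim et al. (2026). Their staleness constant $\bar\beta$ bounds, by definition, the distance from $\mu^t$ to the prefix distribution of $Q_{w_{t+1}}$, which is their $\mu^{t+1}$ at a refresh. Part (b) therefore gives their Theorem F.11. Their Assumption F.4 can even be omitted: its gradient bound is not used, and Assumption A.2 already permits $B=\log R$.

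## B A Sharp Mask-Update Bound Without Pinsker's Inequality

Assumption F.3 of Kim et al. (2026) bounds the ratio both before and after the mask update. With both bounds, the following proposition can replace Equation (4) and Lemma A.3 together.

**Proposition B.1.** *Let $p,q,q'$ be distributions on a countable set with $q,q'>0$, $p\le R\min(q,q')$, and $D_{\rm KL}(q\|q')\le\delta$. Then*

$$D_{\rm KL}(p\|q')-D_{\rm KL}(p\|q)\le\delta+\sqrt{2(R-1)\delta}\le\psi(\delta).$$

*Proof.* Both divergences on the left are at most $\log R$, hence finite. Put $r=\log(q/q')$ and $u=\min(q,q')$. At each point, Taylor's theorem gives $q'=qe^{-r}=q-qr+\frac12cr^2$ for some $c$ between $q$ and $q'$. Since $c\ge u$ and $p\le Ru$,

$$\sum ur^2\le2\sum(qr-q+q')\le2\delta,\qquad \sum\frac{(p-u)^2}u=\sum\frac{p^2}u-2+\sum u\le R-1 .$$

Moreover $ur\le qr$, because $u=q$ wherever $r<0$. By Cauchy–Schwarz,

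$$\sum pr\le\sum qr+\sum(p-u)r\le\delta+\sqrt{2(R-1)\delta}.$$

The comparison with $\psi$ follows from $R\ge1$ and $4(R-1)\le R^2$. □

Under the original assumptions, Equation (2) therefore also holds with $\delta+\sqrt{2(R-1)\delta}$ in place of $R\sqrt{\delta/2}$. This lowers the growth of the trust-region term from $R$ to $\sqrt R$.

**Sharpness.** Fix $R>1$. For small $\varepsilon>0$, take

$$p=(1,0),\qquad q'=(1/R,\;1-1/R),\qquad q=q'+(\varepsilon,-\varepsilon),$$

so that $p\le R\min(q,q')$. As $\varepsilon\to0$, the loss increment is $\log(1+R\varepsilon)\sim R\varepsilon$, while $\delta:=D_{\rm KL}(q\|q')\sim R^2\varepsilon^2/(2(R-1))$. The increment is thus asymptotic to $\sqrt{2(R-1)\delta}$, and the coefficient of $\sqrt\delta$ in Proposition B.1 cannot be reduced.
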